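# The Memory Cost of Online Evidence-Containment Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Ding showed that Online Evidence-Containment Prediction (OECP) against one fixed target has worst-case regret $\Theta(\log K)$ on span families with $K$ endpoints per side. Their learner stores order $K^2$ weights. We determine, up to logarithmic factors, how far this memory can be reduced in the worst case. We work with square loss, arbitrary outcomes and a known horizon $T$, and count the bits kept between rounds.

For distinct queries and $K^{4/3}\le T\le K^2$, logarithmic regret takes $\widetilde\Theta(K^{2/3})$ bits. The lower bound holds for randomized learners on sequences fixed in advance, and a deterministic learner matches it. Against $k\le\min\{K,T\}$ targets, the optimal deterministic regret with $S\ge k\operatorname{polylog}K$ bits is
$$\widetilde\Theta\bigl(k+k^2\min\{T/S^2,\;K^2/S^3\}\bigr).$$
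When queries may repeat, we treat every finite binary class. Logarithmic regret then takes $\min\{\mathfrak s,\sqrt T\}$ bits, where $\mathfrak s$ is the star number, up to factors polylogarithmic in the horizon and in the sizes of the class and the domain. For one target and $T=K^2$, distinct querying therefore lowers the memory from $\widetilde\Theta(K)$ to $\widetilde\Theta(K^{2/3})$.

## 1 Introduction

A system that searches a document for evidence checks nested spans one at a time. In OECP (Liu and Ding, 2026), a learner forecasts the result of each check, and no span is checked twice. Liu and Ding embed the candidates in a $K\times K$ grid, where a target labels a quadrant. Exponential weights over these labelings has regret $O(\log K)$ against the best single target, whatever the outcomes, and this order is optimal.

That leaves open the resources needed to reach this regret. Both of their implementations keep one weight per labeling, which is order $K^2$ numbers. Their analysis of this learner also makes no use of distinct queries. We show that the memory can be reduced to about $K^{2/3}$ bits and no further, and that this exponent depends on distinctness.

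| Comparator | Queries | Regret | Memory | Source |
|---|---|---|---|---|
| one target | any | $O(\log K)$ | $O(K^2)$ weights | Liu and Ding |
| one target | may repeat | $O(\log K)$ | $\widetilde\Theta(K)$ bits | Corollary 2 |
| one target | distinct | $O(\log K)$ | $\widetilde\Theta(K^{2/3})$ bits | Corollary 1 |
| $k\le K$ targets | distinct | $O(k\log K)$ | $\widetilde\Theta(k^{1/3}K^{2/3})$ bits | Corollary 1 |

*Table 1. Worst-case memory at horizon $T=K^2$. The last row is among learners with at least $k$ bits.*

**Contributions.**

- **Memory lower bounds.** On an explicit family with $T\ge K^{4/3}$ distinct queries, $K^{2/3-\varepsilon}$ bits force regret polynomial in $K$ against a single target, for every fixed $\varepsilon>0$. This holds with unlimited computation and free random bits.
- **A matching learner.** A deterministic learner reaches the threshold. For $k$ targets and at least $k\operatorname{polylog}K$ bits, it attains the deterministic memory–regret tradeoff up to logarithms.
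- **A characterization with repeated queries.** For finite binary classes, the star number and the horizon determine the memory for logarithmic regret, up to polylogarithmic factors. For single targets, the star number is within two of the width of the candidate family.

## 2 Related Work

**Evidence containment and expert advice.** The protocol, the grid embedding, the family $\mathcal C_K$ and the antichain lower bound come from Liu and Ding (2026). Their fixed-target learner is exponential weights for square loss (Cesa-Bianchi and Lugosi, 2006). Ours modifies the same method, and lets comparators skip rounds as sleeping experts do (Freund et al., 1997).

**Online learning with bounded memory.** Srinivas et al. (2022), Peng and Zhang (2023), Peng and Rubinstein (2023) and Woodruff et al. (2023) study memory for unstructured experts. There the learner follows an expert or makes a discrete prediction, and worst-case regret is polynomial in $T$ even with unlimited memory. Peng and Rubinstein ask about structured classes. We treat a structured class in the logarithmic-regret regime, where instances built from nearly fair coins are of no use: on them, the forecast $1/2$ beats every binary comparator by a linear margin. Our deterministic lower bound counts memory states, as do Peng and Zhang. The randomized one uses information and Hellinger distance (Bar-Yossef et al., 2004), including a weak form of the Hellinger chain rule (Jayram, 2009; Foster et al., 2024).

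**Star number and sparsification.** Hanneke and Yang (2015) introduced the star number for active learning and showed that it bounds version-space compression. Cherapanamjeri et al. (2025) use it to bound the space needed for unlearning. The closely related notion of non-redundancy governs code sparsification (Brakensiek and Guruswami, 2025). Our sketches use sensitivity sampling (Langberg and Schulman, 2010) and merge-and-reduce (Bentley and Saxe, 1980); on a line they are relative-error quantile summaries (Cormode et al., 2006). These tools estimate losses only up to a multiplicative error. We show how to obtain logarithmic additive regret from them.

## 3 Bounded-Memory OECP: Formulation and Theory

### 3.1 Prediction with a Bounded State

Let $\mathcal C$ be a finite family of spans $[l,r)$. Its *scale* is the larger of its numbers of left and right endpoints. A set $G$ of target spans gives the labeling $s\mapsto\mathbf 1\{\exists g\in G:g\subseteq s\}$. Let $\mathcal H_k(\mathcal C)$ consist of these labelings with $|G|\le k$. Our hard family has scale $K$:
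$$\mathcal C_K=\{[i,K+j):0\le i<K,\ 1\le j\le K\}.$$
On it, $\mathcal H_1$ is exactly the fixed-target class of Liu and Ding.

> **Protocol 1: prediction with $S$ bits**
>
> **Known in advance.** A finite domain $\mathcal X$, a class $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ and a horizon $T$.
>
> **Prediction.** Given a query $x_t$, the learner outputs $p_t\in[0,1]$ as a function of $t$, $x_t$ and its state $\sigma_{t-1}\in\{0,1\}^S$.
>
> **Update.** It observes $y_t\in[0,1]$ and computes $\sigma_t$ from $(t,\sigma_{t-1},x_t,y_t)$.
>
> **Regret.** $R_T=\sum_t(p_t-y_t)^2-\min_{h\in\mathcal H}\sum_t(h(x_t)-y_t)^2$.

**In words.** The learner knows the candidates and the time, and can use past rounds only through its state. A randomized learner is a distribution over deterministic ones, so its random bits are free. Queries are *distinct* if no point occurs twice.

Below, $c,C>0$ are universal constants, $\log$ has base two and $\ln$ is the natural logarithm. In Sections 3.2 and 3.3 we assume
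$$K\ge2,\qquad 1\le k\le K,\qquad k\le T\le K^2.$$
There, regret is measured against $\mathcal H_k$, tildes hide powers of $\log K$, and
$$\Xi(S)=\min\Bigl\{\frac{kT}{S^2},\frac{kK^2}{S^3}\Bigr\},\qquad S^*=\min\bigl\{\sqrt{kT},\,(kK^2)^{1/3}\bigr\}.$$
Thus $\Xi(S^*)=1$.

### 3.2 How Much Must a Learner Remember?

> **Main result: the memory lower bound**
>
> **Theorem 1.** Consider $\mathcal C_K$, and let $S\ge\max\{k,\log K\}$.
>
> (a) For every deterministic $S$-bit learner, some sequence of distinct queries with binary outcomes has
> $$R_T\ge ck\,\bigl(1+\Xi(S)\bigr).$$
> (b) For every randomized $S$-bit learner, some such sequence, fixed before play, has
> $$\mathbb E R_T\ge ck\,\bigl(1+\Xi(S\log^3K)^{1/4}\bigr).$$

*Intuition.* Take $k=1$ and place $n$ incomparable squares, called *sites*, along the antidiagonal. Together they offer about $K^2/n$ distinct queries. If $n\gg S$, the learner cannot remember which sites have been ruled out. Forecasting zero is unsafe, because the best target explains a $1/n$ fraction of the positive outcomes. Hedging by $1/n$ costs $1/n^2$ on each negative outcome. The total is $K^2/n^3$.

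Randomized learners can compare checksums of the sites queried in successive periods. To defeat them, we silence sites at random on every dyadic time scale.

**Takeaway.** Once $T\ge K^{4/3}$, polynomially fewer than $K^{2/3}$ bits turn logarithmic fixed-target regret into polynomial regret (Appendix B.1).

### 3.3 Can the Lower Bound Be Attained?

> **Main result: the memory threshold**
>
> **Theorem 2.** For every family of scale at most $K$ and every integer $n$ with $k\le n\le K$, a deterministic learner with $O(n\log^6K)$ bits satisfies
> $$R_T\le Ck\log K\,\bigl(1+\Xi(n)\bigr)$$
> on all sequences of distinct queries with outcomes in $[0,1]$.
>
> **Corollary 1.** Under distinct queries, in the worst case over families of scale at most $K$:
>
> (a) For $S\ge Ck\log^6K$, the optimal deterministic $S$-bit regret is $\widetilde\Theta\bigl(k+k\,\Xi(S)\bigr)$.
>
> (b) Regret $O(k\log K)$ is attainable with $O(S^*\log^6K)$ bits. Conversely, let $\rho\ge1$. If a randomized learner on $\mathcal C_K$ with $S\ge\max\{k,\log K\}$ bits has expected regret at most $\rho k$ on every fixed sequence, then $S\ge cS^*/(\rho^2\log^3K)$.

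*Intuition.* Cut the grid into $n\times n$ cells. A comparator depends on both coordinates in at most $2k$ cells. Its performance elsewhere can be tracked by $O(n)$ small summaries. The learner records full detail only in cells where it keeps being surprised, and it hedges in those cells. Distinctness limits the number of queries in a cell, and hence the cost of hedging.

**Takeaway.** For one target and $T\ge K^{4/3}$, the memory for regret of optimal order lies between $cK^{2/3}/\log^5K$ and $CK^{2/3}\log^6K$ for large $K$ (Appendix B.2).

### 3.4 What Changes When Queries Repeat?

The *star number* $\mathfrak s$ of $\mathcal H$ is the largest $n$ for which there are points $x_1,\dots,x_n$ and functions $h_0,\dots,h_n\in\mathcal H$ such that, for $i,j\in[n]$, we have $h_i(x_j)\ne h_0(x_j)$ exactly when $i=j$.

> **Theorem 3.** Let $\mathcal H$ be a binary class on a finite domain, with $|\mathcal H|\ge2$, and allow repeated queries. A deterministic learner has $R_T\le10\ln|\mathcal H|+3$ using
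> $$O\bigl(\min\{\mathfrak s,\sqrt T\}\,\ln|\mathcal H|\,\log^5(2T|\mathcal X|)\bigr)$$
> bits. If a randomized $S$-bit learner has expected regret at most $\rho$ on every fixed sequence, where $\rho\ge1$, then
> $$S+\log(2T)\ge\frac{c\,\min\{\mathfrak s,\sqrt T\}}{\rho^{3/2}\log^3(2T)}.$$

**Corollary 2 (Separation).** If the largest antichain of $\mathcal C$ has size $w$, then $\mathcal H_1(\mathcal C)$ has $w\le\mathfrak s\le w+2$. On $\mathcal C_K$ with $T=K^2$, regret $O(\log K)$ therefore takes $\widetilde\Theta(K)$ bits with repeated queries and $\widetilde\Theta(K^{2/3})$ bits with distinct queries.

**Takeaway.** Distinct querying leaves the order of the worst-case fixed-target regret unchanged. At full horizon it saves a factor of about $K^{1/3}$ in memory.

## 4 Conclusion

At long horizons, the quadratic memory of the fixed-target OECP learner can be reduced to $\widetilde\Theta(K^{2/3})$ bits, and randomization cannot improve the exponent. With $k$ targets the threshold grows by a factor $k^{1/3}$. Without distinctness, the governing quantity is the star number, capped by $\sqrt T$.

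## Limitations

The logarithmic factors are not matched. For randomized learners we locate the threshold but do not determine the regret below it. Our learner enumerates the comparator class in each round, and we claim no improvement in running time.

The memory lower bounds need outcomes that no comparator fits perfectly, which the fixed-target theorem of Liu and Ding allows. If one target explains all outcomes, the halving algorithm (Littlestone, 1988) can store only its mistakes, in $O(\log^2K)$ bits.

## A Notation

| Symbol | Meaning |
|---|---|
| $K,k,T,S$ | Scale, number of targets, horizon, bits of memory |
| $\mathcal Q_k$ | Indicators of unions of at most $k$ quadrants in $[K]^2$ |
| $n,B$ | Number of sites and points per site; in Part II, $n$ is the cell resolution |
| $q,J,\ell$ | Number of phases, sweeps per phase, $\log J$ |
| $S'$ | $S+\log(T+1)$, which accounts for the round counter |
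| $d_H$ | Hellinger distance, $d_H^2(\mu,\nu)=\sum(\sqrt\mu-\sqrt\nu)^2$ |
| $W_t,\kappa_t,u_t$ | Sketched score, its update coefficient, $\max\{\kappa_t,0\}$ |

## B Complete Proofs

| Claim | Proof | Main ingredients |
|---|---|---|
| Theorem 1(a) | B.1.2, B.1.4 | Counting states |
| Theorem 1(b) | B.1.3, B.1.4 | Dyadic muting; Hellinger distance |
| Theorem 2, Corollary 1 | B.2.1–B.2.3 | One-sided sketches; local hedging |
| Theorem 3, Corollary 2 | B.2.4 | Stars as minimal covers |

### B.1 Part I: Lower Bounds

**Proof architecture.** We prove both bounds for any class with many independently labelable sites, and then specialize to the grid. We import Hoeffding's inequality and standard facts about $d_H$. It is a metric that dominates total variation, and its square is jointly convex, contracts under Markov kernels and is at most the Kullback–Leibler divergence.

#### B.1.1 The grid and its sites

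Let $\mathcal Q_k$ consist of the indicators of unions of at most $k$ quadrants $\{x\in[K]^2:g\preceq x\}$, where $g\in[K]^2$ and $\preceq$ is the coordinatewise order. Then $|\mathcal Q_k|\le(K^2+1)^k$.

Following Liu and Ding, map $[l,r)$ to the pair consisting of the rank of $l$ in decreasing order and the rank of $r$ in increasing order. This is an order embedding. A target $[u,v)$ lies in $[l,r)$ exactly when $l\le u$ and $r\ge v$, so it labels a quadrant or nothing. Upper bounds for $\mathcal Q_k$ thus apply to every family of scale at most $K$. In $\mathcal C_K$ all pairs of ranks occur and each candidate can be a target, so $\mathcal H_k(\mathcal C_K)$ is exactly $\mathcal Q_k$.

An *$(n,B,k)$-star* in a class consists of disjoint sites $X_1,\dots,X_n$ of $B$ points each, with the following property. For every $G\subseteq[n]$ with $|G|\le k$, some member $h_G$ equals $1$ on the sites in $G$ and $0$ on the other sites.

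**Lemma B.1.** For $1\le n\le K$, the class $\mathcal Q_k$ has an $(n,B,k)$-star with $B\ge K^2/(4n^2)$.

**Proof.** Put $\Delta=\lfloor K/n\rfloor\ge K/(2n)$ and
$$X_i=\bigl((i-1)\Delta,\,i\Delta\bigr]\times\bigl((n-i)\Delta,\,(n-i+1)\Delta\bigr].$$
The quadrant of the least grid point of $X_i$ contains $X_i$ and meets no other site. ∎

Throughout Part I the domain has at least $T$ points. A shorter distinct sequence can be extended to length $T$ by unused points labeled by a chosen comparator. This does not decrease regret against that comparator, so we analyze only the initial segment.

#### B.1.2 Deterministic learners

**Proposition B.2.** Suppose a class has an $(n,B,k)$-star, where $k\le n$, $S\ge1$ and $n\ge6(S+\log T)$. Every deterministic $S$-bit learner has a distinct-query binary sequence with
$$R_T\ge\frac{k^2}{4n^2}\min\Bigl\{T,\frac{nB}8\Bigr\}.$$

**Proof.** Put $\delta=k/(2n)$. For a given round and state, call a site *high* if at least half its points would receive a prediction of at least $\delta$, and *low* otherwise. There are at most $T2^S$ such classifications.

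Given $b\in\{0,1\}^n$, call site $i$ *mismatched* if it is high with $b_i=0$ or low with $b_i=1$. For uniform $b$, a fixed classification has fewer than $n/4$ mismatches with probability at most $e^{-n/8}$. Since $T2^Se^{-n/8}<1$, we can fix $b$ with at least $n/4$ mismatches in every classification.

Play $T_0=\min\{T,\lceil nB/8\rceil\}$ rounds. Before each round, fewer than $n/4$ sites have received $B/2$ or more queries. So some mismatched site $i$ has received fewer than $B/2$. It contains an unused point whose prediction is at least $\delta$ if $b_i=0$, and less than $\delta$ if $b_i=1$. Query this point and reveal $b_i$.

Let $F$ be the number of outcomes equal to $1$. The learner loses at least
$$\delta^2(T_0-F)+(1-\delta)^2F=\delta^2T_0+F-2\delta F.$$
Among the $k$ sites with the most ones, let $G$ consist of those with $b_i=1$. They carry at least $kF/n=2\delta F$ ones and no zeros. Hence $h_G$ loses at most $F-2\delta F$, and the regret is at least $\delta^2T_0$. ∎

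#### B.1.3 Randomized learners

**Proposition B.3.** Suppose a class has an $(n,B,k)$-star. Let $q\ge1$ be an integer, put $S'=S+\log(T+1)$, and assume
$$n\ge4k,\qquad n\ge15000\,qS'\log^3(32n),\qquad B\ge\frac{32qn}k,\qquad T\ge\frac{32qn^2}k.$$
Every randomized $S$-bit learner has a fixed distinct-query binary sequence with $\mathbb ER_T\ge kq/64$.

We construct one distribution over sequences on which every deterministic learner has this expected regret. Averaging over the learner's randomness then gives the proposition. So fix a deterministic learner. Its *configuration* is its state together with the number of completed rounds, and takes at most $2^{S'}$ values.

**The sequences.** Choose $J=2^\ell\in[16n/k,32n/k)$ and put $\delta=1/(2J)$. There are $q$ independent phases of $J$ sweeps each. A sweep passes through the sites in order and queries some of them. Each site reserves a different point for each of the $qJ\le B$ sweeps. Thus queries are distinct, and there are at most $nqJ\le T$ of them.

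In each phase, sites behave independently. An *ordinary* site $i$ draws the following variables independently:

- a geometric time $\tau_i\in\{1,2,\dots\}$ with success probability $\delta$;
- a bit $Z_{i,I}$ of mean $1/(2\ell)$ for each dyadic interval $I\subsetneq[J]$.

The site is *muted* in sweep $j$ if $Z_{i,I}=1$ for some $I\ni j$. It is queried in sweep $j$ exactly when it is unmuted and $j\le\tau_i$. The outcome is $\mathbf 1\{j=\tau_i\}$.

Each sweep lies in $\ell$ of these intervals, so the site is unmuted in it with probability at least $1/2$. Let $E_i$ be the event that the site produces a $1$ in the phase. Then
$$\Pr(E_i)\ge\tfrac12(1-e^{-1/2})\ge\tfrac16 .$$

A *planted* site draws the same variables conditioned on $E_i$, and its queries with outcome $0$ are deleted. It is therefore queried once per phase, with outcome $1$. In *world $G$*, the sites in $G$ are planted and the others are ordinary.

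Call an outcome $1$ *anticipated* if its prediction exceeds $1/2$, and *missed* otherwise. In world $G$, let $A_G$ be the expected number of anticipated ones at ordinary sites. Let $M_G$ be the expected number of missed ones at planted sites.

**Lemma B.4.** If $|G|\le k$, then in world $G$,
$$\mathbb ER_T\ge\tfrac14(A_G+M_G)-kq/64 .$$

**Proof.** Compare with $h_G$. A miss at a planted site contributes at least $1/4$, and other rounds at planted sites contribute nonnegatively.

At an ordinary site, the outcome is Bernoulli$(\delta)$ given the past and the query. This is because $\tau_i$ is geometric and independent of all other variables. As $\delta\le1/4$, a prediction $p$ has conditional expected regret
$$(p-\delta)^2-\delta^2\ \ge\ \tfrac14\,\delta\,\mathbf 1\{p>1/2\}-\delta^2 .$$
Sum over rounds and use $\delta^2nqJ=nq/(4J)\le kq/64$. ∎

**Lemma B.5.** Let $Y$ take at most $2^{S'}$ values, and let the events $F_i$ be independent, each of probability at least $\alpha$. Then
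$$\sum_i d_H^2\bigl(\operatorname{law}(Y\mid F_i),\operatorname{law}(Y)\bigr)\le S'/\alpha .$$

**Proof.** The $i$th term is at most the corresponding divergence, which is at most $I(Y;\mathbf 1_{F_i})/\alpha$. By independence, these mutual informations sum to at most the entropy of $Y$. ∎

**Lemma B.6 (One phase hides one more planted site).** Fix $G$, a phase and its starting configuration. For $i\notin G$, let $\nu$ and $\nu_i$ be the laws of the final configuration in worlds $G$ and $G\cup\{i\}$. Let $a_i$ and $a_i^*$ be the probabilities, in these two worlds, that site $i$ produces an anticipated $1$ in the phase. There are numbers $\eta_i\ge0$ with
$$d_H(\nu,\nu_i)\le\eta_i,\qquad a_i^*\le6a_i+\eta_i,\qquad\sum_{i\notin G}\eta_i^2\le28\ell^3S'.$$

**Proof.** *Step 1. Condition on a positive outcome.* Let $\alpha_i$ be the Hellinger distance between $\nu$ and the law of the final configuration in world $G$ given $E_i$. Lemma B.5 gives $\sum_i\alpha_i^2\le6S'$.

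Let $O_i$ record the final configuration and whether site $i$ produced an anticipated $1$. Let $\beta_i$ be the Hellinger distance between its law in world $G$ given $E_i$ and its law in world $G\cup\{i\}$. We will prove
$$\sum_i\beta_i^2\le8\ell^3S'.\tag{1}$$
Then $\eta_i=\alpha_i+\beta_i$ satisfies all three claims, since $a_i^*\le a_i/\Pr(E_i)+\beta_i$.

*Step 2. Fix the sweep.* Let $E_{i,j}$ be the event that $\tau_i=j$ and site $i$ is unmuted in sweep $j$. The probability $\Pr(E_{i,j}\mid E_i)$ does not depend on $i$. By convexity, it suffices to prove (1) for a fixed $j$, with both laws conditioned on site $i$ producing its $1$ in sweep $j$.

Split $\{1,\dots,j-1\}$ into consecutive dyadic intervals $I_1,\dots,I_d$, with $d\le\ell$. Deleting the zeros of site $i$ has the same effect as setting
$$Z_{i,I_1}=\dots=Z_{i,I_d}=1 .$$
Let $\omega$ contain all randomness of the phase in world $G$, except the bits of the ordinary sites on $I_1,\dots,I_d$. It determines $E_{i,j}$ and the entire sequence from sweep $j$ to the end of the phase.

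Let $m^\omega$ be the law, given $\omega$, of the configuration at the start of sweep $j$. Let $m_i^\omega$ be that law when the $d$ bits of site $i$ are set to $1$.

*Step 3. Mute one interval at a time.* Fix $\omega$. Let $m_{i,r}$ be the law obtained by setting only the bits of site $i$ on $I_{r+1},\dots,I_d$. Then $m_{i,d}=m^\omega$ and $m_{i,0}=m_i^\omega$.

Let $Y_r$ be the configuration at the end of $I_r$ when no bit is forced. Given $\omega$, the sequence during each interval depends only on that interval's bits. Hence $m_{i,r}$ and $m_{i,r-1}$ are the images, under one Markov kernel, of $\operatorname{law}(Y_r\mid\omega)$ and $\operatorname{law}(Y_r\mid\omega,Z_{i,I_r}=1)$. Lemma B.5 gives
$$\sum_i d_H^2(m_{i,r},m_{i,r-1})\le2\ell S'.$$
The triangle and Cauchy–Schwarz inequalities now give, for every $\omega$,
$$\sum_i d_H^2(m^\omega,m_i^\omega)\le2\ell^3S'.\tag{2}$$

*Step 4. Remove the conditioning.* In both worlds, $O_i$ is the same function of $\omega$ and the configuration at the start of sweep $j$. The squared distance to be bounded is therefore at most
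$$\mathbb E\bigl[d_H^2(m^\omega,m_i^\omega)\bigm| E_{i,j}\bigr].$$
The integrand is unchanged as $\tau_i$ ranges over $\{j,j+1,\dots\}$. We may thus condition instead on the event that $\tau_i\ge j$ and site $i$ is unmuted in sweep $j$. This event has probability at least $1/4$, so the conditional expectation is at most four times the unconditional one. Summing over $i$ and applying (2) proves (1). ∎

**Proof of Proposition B.3.** Fix $G$ of size $k-1$ and draw $i\notin G$ uniformly. Let $\mathbb P$ and $\mathbb Q$ be the joint laws of $i$ and the configurations $Y_0,\dots,Y_q$ at phase boundaries, in worlds $G$ and $G\cup\{i\}$ respectively. Given $i$, both are Markov chains.

A superscript $v$ denotes the quantities of Lemma B.6 for phase $v$ started at $Y_{v-1}$. Under $\mathbb P$, the index $i$ is independent of the configurations, so
$$\mathbb E_{\mathbb P}\sum_v(\eta_i^v)^2\le\frac{28q\ell^3S'}{3n/4}\le\frac1{400}.\tag{3}$$

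Put $\xi_v=\sqrt{\nu_i^v(Y_v)/\nu^v(Y_v)}-1$. Under $\mathbb P$, given $i$ and the past, $\xi_v$ has mean $-d_H^2(\nu^v,\nu_i^v)/2$ and second moment at most $d_H^2(\nu^v,\nu_i^v)$. By (3) and orthogonality of martingale differences,
$$\mathbb E_{\mathbb P}\sum_v\xi_v^2\le\frac1{400},\qquad\mathbb E_{\mathbb P}\Bigl|\sum_v\xi_v\Bigr|\le\frac1{800}+\frac1{20}.$$
By Markov's inequality, with $\mathbb P$-probability at least $3/4$, both $\sum_v\xi_v^2$ and $|\sum_v\xi_v|$ are at most $1/4$. On this event $|\xi_v|\le1/2$, so $\ln(1+\xi_v)\ge\xi_v-\xi_v^2$. The likelihood ratio $\prod_v(1+\xi_v)^2$ is then at least $1/e$. Therefore every $[0,1]$-valued $f$ satisfies
$$\mathbb E_{\mathbb Q}f\ge e^{-1}\bigl(\mathbb E_{\mathbb P}f-\tfrac14\bigr).$$

Apply this to $f=1-a_i^{*v}$ and sum over $v$. By (3), $\mathbb E_{\mathbb P}\eta_i^v\le1/20$. Also
$$\sum_v\mathbb E_{\mathbb P}a_i^v=\frac{A_G}{n-k+1}\le\frac{A_G}{3k}.$$
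So the expected number of misses at site $i$ in world $G\cup\{i\}$ is at least
$$e^{-1}\bigl(0.7q-2A_G/k\bigr)\ge q/4-A_G/k .$$

Now draw $G$ uniformly. Then $G\cup\{i\}$ is a uniform $k$-set and $i$ is a uniform member of it. Hence
$$\mathbb EM_{G\cup\{i\}}+\mathbb EA_G\ge kq/4 .$$
Play world $G$ or world $G\cup\{i\}$ with equal probability. By Lemma B.4, the expected regret is at least $kq/32-kq/64=kq/64$. ∎

#### B.1.4 Proof of Theorem 1

Query one point in each of $k$ sites and reveal independent fair bits. Some comparator is perfect, so every learner has expected regret at least $k/4$. This is the antichain argument of Liu and Ding, and it gives the first term in both parts.

(a) If $S>K/18$, then $\Xi(S)\le18^3$ and the first term suffices. Otherwise take $n=18S$. Since $\log T\le2S$, Lemma B.1 and Proposition B.2 apply and give
$$R_T\ge\frac{k^2}{4n^2}\min\Bigl\{T,\frac{K^2}{32n}\Bigr\}\ge ck\,\Xi(S).$$

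(b) Put $\bar S=S\log^3K$ and $C_0=15000\cdot4\cdot6^3$. Choose $c_0>0$ with $1024\,C_0^3c_0^4\le1$, and let $q=\lfloor c_0\,\Xi(\bar S)^{1/4}\rfloor$. If $q=0$, the first term suffices.

Otherwise let $n=\lceil C_0q\bar S\rceil\le2C_0q\bar S$. The choice of $q$ gives
$$128qn^3\le kK^2,\qquad32qn^2\le kT .$$
In particular $n\le K$, and Lemma B.1 supplies $B\ge32qn/k$. Moreover $n\ge4k$, $\log(32n)\le6\log K$ and $S'\le4S$. All hypotheses of Proposition B.3 hold, so the expected regret is at least $kq/64\ge ck\,\Xi(\bar S)^{1/4}$. ∎

### B.2 Part II: Upper Bounds

**Proof architecture.** We first build a sketch of the comparators' scores in which compression can only lower a score, and so cannot raise the exponential-weights potential. Binary comparators leave enough slack in the square-loss analysis to pay for the sketch's error. One regret inequality then yields all our upper bounds. The only imported result is the Chernoff bound.

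#### B.2.1 One-sided sketches

A finite family $\Phi$ of functions on a finite set $\Omega$ has *rank at most $r$*, where $r\ge1$, if one of the following holds:

1. Its members are indicators of sets, and every subfamily contains at most $r$ sets with the same union as that subfamily.
2. All its values lie in $[1/r,2]$.

Identically zero functions are discarded throughout. The next lemma is the usual sensitivity-sampling argument.

**Lemma B.7 (Sparsification).** Let $\Phi$ have rank at most $r$. Let $F=\sum_ia_i\phi_i$ with $\phi_i\in\Phi$ and positive integers $a_i$, and suppose $F\le M$, where $M\ge1$. For $0<\epsilon<1$, there are nonnegative integers $a_i'$, at most $O(r\log(2M)\ln(2|\Omega|)/\epsilon^2)$ of them nonzero, with
$$(1-\epsilon)F\le\sum_ia_i'\phi_i\le(1+\epsilon)F .$$

**Proof.** Let $s_i$ be the maximum of $a_i\phi_i/F$ on the support of $F$. In case 2, $s_i\le2ra_i/\sum_ja_j$, so $\sum_is_i\le2r$.

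In case 1, $s_i=a_i/m_i$, where $m_i\in[1,M]$ is the minimum of $F$ on the $i$th set. Take $a_i$ copies of this set, for each $i$. Repeatedly remove at most $r$ copies that have the same union as all remaining copies. Each step lowers the multiplicity of every point that is still covered. After $\lambda$ steps, no set with $m_i\le\lambda$ remains. Thus $\sum_{m_i\le\lambda}a_i\le r\lambda$. Summing over dyadic ranges of $m_i$ gives $\sum_is_i=O(r\log(2M))$.

Put $\vartheta=3\ln(8|\Omega|)/\epsilon^2$ and $n_i=\max\{1,\lfloor1/(\vartheta s_i)\rfloor\}$. Independently set $a_i'=n_ia_i$ with probability $1/n_i$, and $a_i'=0$ otherwise. At each point the resulting sum has mean $F$, and every nondeterministic term is at most $F/\vartheta$. By Chernoff and a union bound, the approximation fails somewhere with probability at most $2|\Omega|e^{-\epsilon^2\vartheta/3}=1/4$.

Since $1/n_i\le2\vartheta s_i$, more than $8\vartheta\sum_is_i$ terms survive with probability at most $1/4$. Some choice therefore has both required properties. ∎

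**Lemma B.8 (One-sided sketch).** Let $\Phi$ have rank at most $r$. Consider a stream $(\kappa_t,\phi_t)_{t\le T}$ with $\phi_t\in\Phi$ and $\kappa_t\in[-1,1]\cap\frac1T\mathbb Z$. Put $u_t=\max\{\kappa_t,0\}$. A deterministic sketch of
$$O\bigl(r\ln(2|\Omega|)\log^5(2rT|\Phi|)\bigr)$$
bits, consisting of weighted functions from the stream, determines functions $W_t$ on $\Omega$ with $W_0=0$ and
$$W_t\le W_{t-1}+\Bigl(\kappa_t+\frac{|\kappa_t|}{10}\Bigr)\phi_t,\qquad W_t\ge\sum_{s\le t}\Bigl(\kappa_s+\frac{u_s}{20}\Bigr)\phi_s.\tag{4}$$
Moreover, with $F_t=\sum_{s\le t}u_s\phi_s$, some combination $\underline F_t$ of the currently stored functions satisfies
$$F_t/1.04\le\underline F_t\le F_t.\tag{5}$$

**Proof.** Let $\epsilon=1/(100\log(2T))$. Associate a function $F_I$ with each completed dyadic time interval $I$, as follows. Set $F_{\{t\}}=u_t\phi_t$. For a longer interval, sparsify the sum of the functions of its two halves by Lemma B.7, working in units of $1/T$ and taking the lexicographically first valid choice.

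At time $t$, keep only the intervals in the binary decomposition of $[t]$. Summing over them, define
$$\underline F_t=\sum_I(1+\epsilon)^{-\log|I|}F_I,\qquad\overline F_t=\sum_I(1-\epsilon)^{-\log|I|}F_I .$$
A merge can only decrease the first sum and increase the second. Hence
$$\underline F_t\le\underline F_{t-1}+u_t\phi_t,\qquad\overline F_t\ge\overline F_{t-1}+u_t\phi_t .$$
Since $\bigl(\frac{1+\epsilon}{1-\epsilon}\bigr)^{\log T}\le e^{0.03}<1.04$, we also have (5) and $\overline F_t\le1.04F_t$.

Run a second copy with coefficients $\max\{-\kappa_t,0\}$, and call its upper estimate $\overline G_t$. Then
$$W_t=1.1\,\underline F_t-0.9\,\overline G_t$$
satisfies (4), because $1.1/1.04\ge1.05$ and $0.9\cdot1.04\le1$.

Let $\Lambda=\log(2rT|\Phi|)$. We keep $O(\Lambda)$ intervals, each with $O(r\ln(2|\Omega|)\Lambda^3)$ terms. In units of $1/T$, all values are $O(T^2)$ and all coefficients are $O(rT^2)$. Each term therefore takes $O(\Lambda)$ bits. ∎

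#### B.2.2 Exponential weights on a sketch

Fix $\gamma\in[0,1/2]$. Each round is declared *fine* or *coarse* and is given a *hedge* $\delta_t\in[0,\gamma]$. Fine rounds have $\delta_t=\gamma$. Each application below specifies these choices.

> **Algorithm 1: one round**
>
> 1. Let $w_t(h)\propto\exp(W_{t-1}(h)/10)$, and let $b_t\in\{0,1\}$ be the $w_t$-majority label of $x_t$.
> 2. In a fine round, put $D_t=\{h:h(x_t)\ne b_t\}$ and $\gamma_t=\gamma$. In a coarse round, let $D_t$ be a specified subset of this set and put $\gamma_t=0$.
> 3. Put $\pi_t=w_t(D_t)\le1/2$. Predict the point of $[0,1]$ at distance $\pi_t+\delta_t$ from $b_t$.
> 4. Observe $y_t$ and put $e_t=|y_t-b_t|$. Let $\kappa_t$ be $\max\{2e_t-1,-2\pi_t\}$ rounded down to a multiple of $1/T$.
> 5. Update the score so that (4) holds with $\phi_t=\mathbf 1_{D_t}+\gamma_t$.

Say that $h$ *skips* round $t$ if $h(x_t)\ne b_t$ but $h\notin D_t$.

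**Lemma B.9 (Regret inequality).** The regret against each $h\in\mathcal H$ is at most
$$10\ln|\mathcal H|+2+\sum_t(4\delta_t^2-\delta_tu_t)+\sum_{t:\,h\text{ skips }t}u_t-\frac1{20}\sum_{t:\,h\in D_t}u_t .$$

**Proof.** We omit the subscript $t$ within a round. Let $\Psi_t=10\ln\sum_he^{W_t(h)/10}$ and $\kappa'=\kappa+|\kappa|/10$. The first inequality in (4), together with $e^z\le1+z+z^2$ for $|z|\le1$, gives
$$\Psi_t-\Psi_{t-1}\le\gamma_t\kappa'+10\pi\bigl(e^{\kappa'/10}-1\bigr)\le\gamma_t\kappa'+\pi\bigl(\kappa+|\kappa|/4\bigr).$$
The function $z+|z|/4$ is increasing. At $z=2e_t-1$ it is at most $2e_t-3/4$, and at $z=-2\pi$ it equals $-3\pi/2$. Since $\pi\le1/2$,
$$\kappa+|\kappa|/4\le2e_t-3\pi/2 .$$
Now use $\Psi_0=10\ln|\mathcal H|$, $\Psi_T\ge W_T(h)$ and the second inequality in (4). We obtain
$$\sum_{t:\,h\in D_t}\Bigl(\kappa_t+\frac{u_t}{20}\Bigr)\le10\ln|\mathcal H|+\sum_t\Bigl(\frac{\gamma_t|\kappa_t|}{10}+2e_t\pi_t-\frac32\pi_t^2\Bigr).\tag{6}$$

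The regret in one round equals
$$(\pi+\delta)^2-2e_t(\pi+\delta)+\mathbf 1\{h(x_t)\ne b_t\}(2e_t-1).$$
Here $2e_t-1\le\kappa+1/T\le u+1/T$. Use the bound with $\kappa$ when $h\in D_t$ and the bound with $u$ when $h$ skips, and then substitute (6). This produces the term $10\ln|\mathcal H|$, the last two sums of the lemma, a rounding error of at most $1$, and the following remainder in each round:
$$\delta^2+2\pi\delta-\pi^2/2-2e_t\delta+\gamma_t|\kappa|/10 .$$
We have $\gamma_t\le\delta$, $|\kappa|\le e_t+2\pi+1/T$ and $u\le e_t$. Also $2.2\pi\delta-\pi^2/2\le2.42\,\delta^2$. The remainder is therefore at most $4\delta^2-\delta u+1/T$. ∎

If all rounds are fine, one sketch of rank $1/\gamma$ on $\Omega=\mathcal H$ maintains the score, and no comparator skips. For any queries, this gives
$$R_T\le10\ln|\mathcal H|+2+4\gamma^2T\quad\text{with}\quad O\bigl(\gamma^{-1}\ln(2|\mathcal H|)\log^5(2T|\mathcal X|/\gamma)\bigr)\text{ bits.}\tag{7}$$

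#### B.2.3 The distinct-query learner

Take $\mathcal H=\mathcal Q_k$ and $k\le n\le K$. Put
$$\gamma=\frac k{2n},\qquad\Delta=\Bigl\lceil\frac Kn\Bigr\rceil,\qquad\lambda=1+8\gamma\Delta^2\le1+\frac{16kK^2}{n^3}.$$

Group the grid points into *cells* according to $(\lceil x_1/\Delta\rceil,\lceil x_2/\Delta\rceil)$. A *strip* is the union of the cells whose two indices have a given difference. There are fewer than $2n$ strips. Within a strip, every point of an earlier cell is smaller in both coordinates than every point of a later cell.

Say that $h$ *bends* in a cell if its restriction to that cell is not a function of a single coordinate. Let $\Omega_0$ consist of the half-planes $\{x_j>\theta\}$ and $\Omega_1$ of the half-planes $\{x_j\le\theta\}$, for $j\in\{1,2\}$ and $\theta\in\{0,\dots,K\}$.

**Lemma B.10 (Geometry).** Each $h\in\mathcal Q_k$ bends in at most $2k$ cells, and in at most one per strip. For each strip $P$ and bit $b$, there is $H_{P,b}(h)\in\Omega_b$ with
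$$\{x\in P:h(x)\ne b,\ h\text{ does not bend in the cell of }x\}=P\cap H_{P,b}(h).$$

**Proof.** If $h$ is nonconstant on a cell, monotonicity makes it $0$ on all earlier cells of the strip and $1$ on all later ones. So each strip has at most one nonconstant cell. If there is none, or if $h$ bends in it, the displayed set is a final segment of cells for $b=0$ and an initial segment for $b=1$. Otherwise $h=\mathbf 1\{x_j>\theta\}$ on that cell, and this formula holds on the whole strip. In each case a half-plane in $\Omega_b$ cuts out the set.

To count bends, list the at most $k$ minimal points of $\{h=1\}$ by increasing first coordinate. Mark them, and mark the coordinatewise maximum of each consecutive pair. We show that $h$ does not bend in a cell $[a_1,z_1]\times[a_2,z_2]$ with no marked point.

The minimal points $g\preceq z$ are consecutive in the list. If there are none, or if one satisfies $g\preceq a$, then $h$ is constant on the cell. Otherwise each lies to the left of the cell ($g_1<a_1$, $g_2>a_2$) or below it ($g_2<a_2$, $g_1>a_1$). If both kinds occurred, a consecutive pair of different kinds would have its maximum in the cell. So only one kind occurs, and $h$ depends on one coordinate there. ∎

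**The score.** In a coarse round, let $D_t$ consist of the $h$ with $h(x_t)\ne b_t$ that do not bend in the cell of $x_t$.

Keep a sketch $W^{P,b}$ on $\Omega_b$ for each strip $P$ and bit $b$. A coarse round with $x_t\in P$ and $b_t=b$ feeds it the coefficient $\kappa_t$ and the function $H\mapsto\mathbf 1\{x_t\in H\}$, stored as the point $x_t$. These functions have rank at most $2$: in any set of points, one extreme point for each coordinate meets all the half-planes of $\Omega_b$ that the set meets.

Fine rounds feed one further sketch $W^{\rm fine}$ on $\mathcal Q_k$, of rank $1/\gamma$. Sketches not involved in a round receive coefficient zero. By Lemma B.10,
$$W_t(h)=W_t^{\rm fine}(h)+\sum_{P,b}W_t^{P,b}\bigl(H_{P,b}(h)\bigr)$$
satisfies (4), as Algorithm 1 requires.

**The hedge.** Call a cell *closed* if neither sketch of its strip stores a point of it. Each cell has a counter, initially zero. If the cell of $x_t$ has counter $z$, set
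$$\delta_t=\gamma\min\{1,\,2^{z/\lambda}/T\},$$
and declare the round fine exactly when $z\ge\lambda\log T$. After updating the sketches, add $u_t$ to this counter. Then reset the counters of all closed cells to zero.

**The memory.** Each of the $O(n)$ strip sketches takes $O(\log^6K)$ bits. The fine sketch takes $O((n/k)\cdot k\log K\cdot\log^5K)$ bits. A nonzero counter takes $O(\log K)$ bits and belongs to a cell with a stored point. The total is $O(n\log^6K)$.

**Lemma B.11 (Cost of hedging).** For distinct queries, $\sum_t(4\delta_t^2-\delta_tu_t)\le4$.

**Proof.** Split the visits to each cell into runs separated by resets. By distinctness, a run has $m\le\Delta^2$ visits. Indexing within the run, the counter values read satisfy $z_1=0$ and $z_{i+1}=z_i+u_i$, with $0\le u_i\le1$.

If $z_m<\lambda$, every hedge in the run is at most $2\gamma/T\le1/T$. All such runs together contribute at most $4$.

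If $z_m\ge\lambda$, consider the visits $i<m$ with $z_i\ge z_m-\lambda$. Their $u_i$ sum to at least $\lambda-1$, and each has $\delta_i\ge\delta_m/2$. Hence
$$\sum_i\delta_iu_i\ge\frac{(\lambda-1)\delta_m}2=4\gamma\Delta^2\delta_m\ge4\sum_i\delta_i^2,$$
and the run contributes at most zero. ∎

**Lemma B.12 (Cost of skipping).** For every $h\in\mathcal Q_k$,
$$\sum_{t:\,h\text{ skips }t}u_t\le2k(\lambda\log T+1)+\frac1{20}\sum_{t:\,h\in D_t}u_t .$$

**Proof.** Every skipped round is a coarse round in a cell where $h$ bends. Fix such a cell $V$, in strip $P$. Let $s\in\{0,\dots,T\}$ be the last time at which $V$ is closed. Its counter is never reset after time $s$. So the later coarse rounds in $V$ have total $u_t$ at most $\lambda\log T+1$.

Now consider the coarse rounds $t\le s$ in $P$ with $b_t=0$. Let $\mu$ be their total $u_t$ in $V$, and $U$ their total in later cells. Choose $H^-,H^+\in\Omega_0$ that cut from $P$ the cells from $V$ onward and the cells after $V$, respectively. At time $s$ the sketch $W^{P,0}$ stores no point of $V$, so (5) gives
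$$\frac{\mu+U}{1.04}\le\underline F_s(H^-)=\underline F_s(H^+)\le U .$$
Thus $\mu\le U/25$. Every round counted in $U$ has $h\in D_t$, because $h$ is identically $1$ on the later cells.

For $b_t=1$, the same argument applies with the earlier cells, where $h$ is identically $0$. Finally, sum over the at most $2k$ cells where $h$ bends. They lie in different strips, so no round is charged twice. ∎

**Proof of Theorem 2.** Lemmas B.9, B.11 and B.12 give
$$R_T\le10k\ln(K^2+1)+6+2k(\lambda\log T+1)\le Ck\log K\Bigl(1+\frac{kK^2}{n^3}\Bigr).$$
Alternatively, (7) with the same $\gamma$ gives $R_T\le Ck\log K+k^2T/n^2$, also with $O(n\log^6K)$ bits. Choose the learner with the smaller bound before play. ∎

Distinctness entered only in Lemma B.11.

**Proof of Corollary 1.** For (a), combine Theorem 1(a) with Theorem 2 at $n=\min\{K,\lfloor S/(C\log^6K)\rfloor\}$, noting that $\Xi(K)\le1$.

For (b), we have $k\le S^*\le K$, so Theorem 2 applies with $n=\lceil S^*\rceil$. For the converse, put $\bar S=S\log^3K$. If $\bar S\ge S^*$, there is nothing to prove. Otherwise $\Xi(\bar S)\ge(S^*/\bar S)^2$, and Theorem 1(b) gives $\rho\ge c\,(S^*/\bar S)^{1/2}$. ∎

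#### B.2.4 Repeated queries

**Proof of Theorem 3.** *Upper bound.* We claim that the sets $D_{x,b}=\{h:h(x)\ne b\}$ have rank at most $\mathfrak s+1$; this is a form of the compression argument of Hanneke and Yang (2015).

Within any subfamily, take a minimal collection $D_{x_1,b_1},\dots,D_{x_j,b_j}$ with the same union. By minimality, the $i$th set contains some $h_i$ that lies in none of the others. For $i,i'<j$, the function $h_i$ then differs from $h_j$ at $x_{i'}$ exactly when $i=i'$. Hence $j-1\le\mathfrak s$, as claimed.

Run Algorithm 1 with all rounds coarse, $D_t=D_{x_t,b_t}$ and $\delta_t=0$, using one sketch. No comparator skips, so Lemma B.9 gives regret at most $10\ln|\mathcal H|+2$. Lemma B.8 gives the memory bound with $\mathfrak s$. The bound with $\sqrt T$ is (7) at $\gamma=1/(2\sqrt T)$.

*Lower bound.* Take a largest star. At points where $h_0=1$, complement all labels and predictions, so that $h_0=0$. Replace each point of the domain by $T$ copies. A learner for repeated queries becomes a distinct-query learner that ignores the copy index. The new class has an $(n,T,1)$-star for every $n\le\mathfrak s$.

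Put
$$q=\lfloor64\rho\rfloor+1,\qquad n=\min\bigl\{\mathfrak s,\lfloor\sqrt{T/(32q)}\rfloor\bigr\}.$$
If $n\ge1$ and $n\ge15000\,qS'\log^3(32n)$, Proposition B.3 forces expected regret at least $q/64>\rho$. Hence $n+1\le C\rho S'\log^3(2T)$. The claim follows because $\min\{\mathfrak s,\sqrt T\}\le\sqrt{32q}\,(n+1)$. ∎

**Proof of Corollary 2.** An antichain is a star centered at the zero labeling, with each member serving as its own target. So $\mathfrak s\ge w$.

Conversely, take any star and embed it in the grid. Its points with $h_0=0$ form an antichain, since each can be labeled $1$ by a monotone function that vanishes on the others. Suppose it has at least two points with $h_0=1$. Each of them is excluded by a quadrant containing the others, so it is the unique minimizer of a coordinate among them. There are therefore at most two, and $\mathfrak s\le w+2$.

The grid $[K]^2$ has width $K$. Theorem 3 and Corollary 1(b) now give the two memory bounds. ∎
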